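# A Sharp Lower Bound for the Bayesian Soft-Tree Poisson Process Model at Step Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft gates allow a tree to fit smooth intensities, but many point patterns also contain abrupt changes. This paper determines the cost of such changes for the soft-tree Poisson process model of Ma (2026), with uniform cut locations and Gamma priors on the leaf rates and gate slopes. The true intensity is a positive, nonconstant step function on a rectangular grid, observed through $k$ independent patterns. Under both splitting priors considered by Ma, the Hellinger error of a posterior draw, and of the posterior mean, is at least $(C-o(1))k^{-1/4}(\log k)^{-1/8}$. Under the geometric splitting prior this bound is exact, including the constant $C>0$. The constant comes from the best Kullback–Leibler approximation of a step by a positive Gaussian mixture. Although the truth is bounded, the largest leaf rate of a posterior tree grows like $k^{1/2-o(1)}$. A half-Cauchy prior on the slopes reduces the error of a draw to $O(k^{-1/2}\log k)$.

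## 1 Introduction

The intensity of a point pattern may change abruptly when a covariate crosses a threshold. Hard trees such as Bayesian CART (Chipman et al., 1998) represent these changes exactly. Soft trees replace each split by a logistic gate (Irsoy et al., 2012; Linero and Yang, 2018). Ma (2026) builds a soft Poisson process tree (S-PPT) from one such tree, with one random slope for each coordinate, and proves Hellinger consistency at continuous positive intensities. That paper also reports good recovery of sharp changes, and its ten-dimensional example contains step functions. It gives no rate.

Most theory for Bayesian trees consists of upper bounds. For hard splits, van der Pas and Ročková (2017) treat step functions, Jeong and Ročková (2023) treat piecewise smooth functions, and Ji and Peng (2026) treat Poisson regression. For soft ensembles, Linero and Yang (2018) obtain nearly minimax rates over Hölder classes.

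Lower bounds are known for other procedures. Castillo (2008) proves them for Gaussian process priors, Agapiou and Wang (2024) for Gaussian priors over spatially inhomogeneous classes, and Tan et al. (2022) for hard trees fitted to additive models. I know of no earlier exact rate or constant for a soft-tree posterior at a discontinuity.

A rough calculation suggests the polynomial order. A gate of slope $\gamma$ blurs a jump over a width $1/\gamma$ and loses about $k/\gamma$ in log-likelihood. The Gamma prior charges about $\gamma$. Balancing the two gives $\gamma\approx k^{1/2}$ and an error of $k^{-1/4}$. This is not a valid lower bound, because a tree can sharpen a transition by splitting repeatedly. The main task is to find exactly how much sharpening the prior allows.

Several ideas used below have earlier sources. Sharpening by repetition goes back to Moore and Shannon (1956). The bound on sharpening resembles the square-root-logarithmic influence bound of O'Donnell and Servedio (2007) for monotone decision trees. Matching a lower bound with a construction around a one-dimensional optimal profile is the method of Modica (1987). The optimality condition for that profile is the usual one for mixture likelihoods (Lindsay, 1983), and the bracketing argument is of the type used by Wong and Shen (1995).

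**Contributions:** For step intensities and uniform cuts, this paper proves a lower bound with an identified constant under both splitting priors of Ma (2026). It also finds the leading asymptotics of the log marginal likelihood and of the slopes, and the growth exponent of the largest leaf rate. Under the geometric prior, which is the one in Ma's consistency theorem, it shows that the bound is attained and identifies the limiting shape of the fit at each jump. In that case Hellinger credible balls around the posterior mean eventually miss the truth.

## 2 Statistical Model

### 2.1 Bayesian Soft Poisson Process Tree

Let $D=[0,1]^d$ with $d$ fixed, and let $\sigma(y)=1/(1+e^{-y})$. A parameter $\theta$ consists of a finite axis-aligned partition tree $T$, leaf rates $\lambda_v$, and slopes $\gamma_1,\dots,\gamma_d$. Its intensity with respect to Lebesgue measure is
$$
\lambda(x)=\sum_v\lambda_v\phi_v(x),\qquad \phi_v(x)=\prod_i p_{v,i}(x).
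$$
The product runs over the splits on the path to the leaf $v$. A split at $c$ on axis $j$ contributes $\sigma\{\gamma_j(x_j-c)\}$ for a right turn and $\sigma\{-\gamma_j(x_j-c)\}$ for a left turn. Hence $\sum_v\phi_v=1$. Write $|T|$ for the number of leaves and $W=\sum_v\lambda_v$.

Under the prior $\pi$, a node at depth $h$ splits with one of the probabilities
$$
\text{(P)}\quad \alpha_0(1+h)^{-\beta_0},\ \ \alpha_0\in(0,1),\ \beta_0>0;
\qquad
\text{(G)}\quad \alpha_0^{h+1},\ \ \alpha_0\in(0,\tfrac12).
$$
Ma (2026) specifies the model with (P) and proves consistency with (G), which is due to Ročková and Saha (2019). Each axis is selected with a fixed positive probability, and the cut is placed at a random fraction of the node's side. Given $T$, the rates are independent $\mathrm{Ga}(\kappa,\kappa/\xi)$. The slopes are independent $\mathrm{Ga}(a_0,b_0)$, with rate $b_0$, and are independent of everything else.

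### 2.2 Sharpness of a Leaf

Put $J_v(x)=\sum_i p_{v,i}(x)\{1-p_{v,i}(x)\}$, and let $J_{v,j}(x_j)$ be the part of this sum that comes from axis $j$. Then $-\partial_j^2\log\phi_v=\gamma_j^2J_{v,j}$, so a narrow leaf function needs a large $J_v$. The total contribution of such leaves is at most
$$
R(\theta,y)=\sup_{x\in D}\sum_{v:\,J_v(x)>y}\lambda_v\phi_v(x).
$$

**Proposition 1.** *If $T$ has depth at most $h>0$, then for every $y\ge0$,*
$$
R(\theta,y)\le e^{-y}\Big(\sum_v\lambda_v^2\Big)^{1/2}
\qquad\text{and}\qquad
R(\theta,y)\le e^{-y-y^2/h}\,W .
$$

### 2.3 The Transition Profile

For $a>0$ and $s\ne0$, define
$$
\ell_s(a,y)=y-a-a\,\frac{(y/a)^s-1}{s},\qquad \ell_0(a,y)=y-a-a\log(y/a).
$$
For $0\le s\le\frac12$, these functions are convex in $y$ and increase to $\ell_0$ as $s\downarrow0$. They satisfy
$$
\ell_s(a,y)\ge \ell_{1/2}(a,y)=(\sqrt y-\sqrt a)^2\ge y/2-a. \tag{1}
$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\tau\ge0$, let $\mathcal M_\tau$ consist of the everywhere finite functions
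$$
u\mapsto e^{-\tau^2u^2/2}\int e^{zu}\mu(dz),\qquad \mu\text{ a nonnegative measure on }\mathbb R .
$$
Thus $\mathcal M_1$ consists of the finite-valued Gaussian mixtures $\nu*\varphi$ with $\nu\ge0$. For $\tau>0$, $\mathcal M_\tau=\{f(\tau\,\cdot):f\in\mathcal M_1\}$.

For $a,b>0$, let $\lambda_{a,b}$ equal $a$ on $(-\infty,0)$ and $b$ on $[0,\infty)$. Define the energy
$$
\mathcal E_{a,b}(f)=\int_{\mathbb R}\ell_0(\lambda_{a,b},f)\,du .
$$

**Proposition 2.** *The energy has a unique minimizer $f_{a,b}=\nu*\varphi$ in $\mathcal M_1$. This function is bounded and bounded away from zero, and $\sup_z\nu([z,z+1])<\infty$. Put*
$$
K(a,b)=\mathcal E_{a,b}(f_{a,b}),\qquad H(a,b)=\int_{\mathbb R}\big(\sqrt{f_{a,b}}-\sqrt{\lambda_{a,b}}\big)^2du .
$$
*If $a\ne b$, then $0<H(a,b)\le K(a,b)<\infty$, the energy is infinite on $\mathcal M_0$, and $\sup f_{a,b}>\max(a,b)$.*

Both propositions are proved in Section S.1.

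## 3 Posterior Asymptotics

### 3.1 Notation and Preliminaries

**Assumption 1.** The true intensity $\lambda_0$ is a positive constant on each cell of a finite product grid on $D$, and these constants are not all equal.

Interior grid points on an axis are called knots. Delete the knots on any axis on which $\lambda_0$ does not depend. A *facet* $F$ is the common $(d-1)$-dimensional face of two adjacent cells. It has a normal axis $j(F)$, a position $t_F$ on that axis, and an area $|F|$, with $|F|=1$ when $d=1$. The values of $\lambda_0$ to its left and right are $a_F$ and $b_F$. Let $\mathcal J$ be the set of facets with $a_F\ne b_F$, and define
$$
E_j=\sum_{F\in\mathcal J:\,j(F)=j}|F|\,K(a_F,b_F),\qquad g_j=\sqrt{E_j/b_0},
$$
$$
I_*=2\sum_j\sqrt{b_0E_j},\qquad C_*=\sum_{F\in\mathcal J}\frac{|F|\,H(a_F,b_F)}{g_{j(F)}} .
$$
Both $I_*$ and $C_*$ are positive and finite. The three scales of the problem, with their dependence on $k$ suppressed, are
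$$
N=(\tfrac12\log k)^{1/2},\qquad r=(k/N)^{1/2},\qquad w=\frac rk=\frac1{rN}=k^{-1/2}(\tfrac12\log k)^{-1/4}.
$$

The data $X^{(k)}$ are $k$ independent Poisson patterns with intensity $\lambda_0$. Define
$$
L_k(h)=e^{-k\int_D(h-\lambda_0)}\prod_{x\in X^{(k)}}\frac{h(x)}{\lambda_0(x)},\qquad Z_k(A)=\int_AL_k(\lambda)\,d\pi ,
$$
where the product is over all observed points. Write $Z_k$ for the integral over all parameters. The posterior is $\Pi_k(A)=Z_k(A)/Z_k$, and $\widehat\lambda_k$ is the posterior mean intensity. Put $d_H^2(h,h')=\int_D(\sqrt h-\sqrt{h'})^2$ and $\mathcal D_s(h)=\int_D\ell_s(\lambda_0,h)$.

Let $m=\lceil\log k\rceil$. For $F\in\mathcal J$ with $j=j(F)$, let $Q_F$ be its cross-section with a margin $mw$ removed from every side. The *layer* of $F$ is
$$
S_F=\{x:\ |x_j-t_F|<mw,\ x_{-j}\in Q_F\}.
$$
The layers are disjoint for large $k$. With $f_F(u)=f_{a_F,b_F}(g_ju)$, set
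$$
\lambda_k^*(x)=f_F\{(x_j-t_F)/w\}\ \text{ on }S_F,\qquad \lambda_k^*=\lambda_0\ \text{ outside the layers}.
$$
A change of variables gives
$$
d_H^2(\lambda_k^*,\lambda_0)/w\to C_* . \tag{2}
$$

Cut each layer into $2m^2$ slabs of thickness $w/m$, parallel to its facet. Let $\lambda^\flat$ equal the average of $\lambda$ on each slab, and equal $\lambda_0$ outside the layers. Since $\lambda_0$ is constant on slabs, Jensen's inequality gives
$$
d_H(\lambda^\flat,\lambda_0)\le d_H(\lambda,\lambda_0). \tag{3}
$$

### 3.2 Sufficient Conditions

Define the sieve and the normalized cost by
$$
\Theta_k=\{\theta:W\le rN^{1/4}\},\qquad I_{k,s}(\theta)=\frac{\mathcal D_s(\lambda)}{w}+\frac{b_0}{r}\sum_j\gamma_j .
$$
For $\eta\in(0,\frac12)$, let $G_k(\eta)$ be the set of parameters that satisfy $d_H^2(\lambda,\lambda_k^*)\le\eta w$ and
$$
\max_j|\gamma_j/r-g_j|\le\eta,\qquad k^{1/2-\eta}\le\max_v\lambda_v\le k^{1/2},\qquad \operatorname{depth}(T)\ge\eta^{-1}\log k. \tag{4}
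$$
Define $I^\flat_{k,s}$ and $G_k^\flat(\eta)$ in the same way, with $\lambda^\flat$ in place of $\lambda$ inside $\mathcal D_s$ and $d_H$. The main theorems follow from three conditions.

- **C1. Evidence condition.** Almost surely, $\liminf r^{-1}\log Z_k\ge-I_*$.
- **C2. Sieve condition.** For some $c>0$ and all large $k$, $\int_{\Theta_k^c}(1+W)\,d\pi\le e^{-crN^{1/4}}$.
- **C3. Separation condition.** First, $\liminf_k\inf_{\Theta_k}I^\flat_{k,0}\ge I_*$. Second, for each $\eta$ there is $s\in(0,\frac12)$ such that, for all large $k$,
$$
I_{k,s}\ge I_*+s\ \text{ on }\Theta_k\setminus G_k(\eta),\qquad I^\flat_{k,s}\ge I_*+s\ \text{ on }\Theta_k\setminus G^\flat_k(\eta).
$$

These conditions are verified in Section S.2.

### 3.3 Main Theoretical Results

**Assumption 2.** The prior is that of Section 2.1, with fixed hyperparameters and either (P) or (G). The cut fractions are independent and uniform on $(0,1)$.

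**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

1. *For every $\eta>0$, $\Pi_k\{d_H^2(\lambda,\lambda_0)\ge(C_*-\eta)w\}\to1$. Also, $\liminf d_H^2(\widehat\lambda_k,\lambda_0)/w\ge C_*$.*
2. *For every $\eta\in(0,\frac12)$, the posterior probability of (4) tends to one.*
3. *$r^{-1}\log Z_k\to-I_*$.*

**Theorem 2.** *Under Assumptions 1 and 2 with the splitting prior (G), almost surely, for every $\eta>0$,*
$$
\Pi_k\{d_H^2(\lambda,\lambda_k^*)\le\eta w\}\to1
\qquad\text{and}\qquad
d_H^2(\widehat\lambda_k,\lambda_k^*)=o(w).
$$
*In particular, $\Pi_k\{|d_H^2(\lambda,\lambda_0)/w-C_*|\le\eta\}\to1$ and $d_H^2(\widehat\lambda_k,\lambda_0)/w\to C_*$.*

**Remark 1.** For a single jump from $a$ to $b$ on $[0,1]$, Theorem 2 gives
$$
d_H^2(\widehat\lambda_k,\lambda_0)\sim H(a,b)\sqrt{\frac{b_0}{K(a,b)}}\;k^{-1/2}\big(\tfrac12\log k\big)^{-1/4}.
$$
The slope rate $b_0$ is the only hyperparameter in the limit. By Proposition 2 the limiting profile overshoots $\max(a,b)$. The posterior therefore shows a Gibbs phenomenon, although every term of the model is positive.

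**Remark 2.** In the setting of Theorem 2, the smallest Hellinger ball around $\widehat\lambda_k$ with a given posterior mass in $(0,1)$ has radius $o(\sqrt w)$. Almost surely it excludes $\lambda_0$ for all large $k$, even after inflation by any fixed factor.

**Remark 3.** The lower bound also limits uniform rates over the continuous intensities treated by Ma (2026). Choose continuous $\lambda_{0,k}$ with $k\|\lambda_{0,k}-\lambda_0\|_1\to0$. The total variation distance between the two laws of the data then tends to zero, so the Hellinger conclusions hold in probability under $\lambda_{0,k}$. Under Assumption 2, no rate $o(\sqrt w)$ can therefore hold uniformly over continuous monotone intensities from $[0,1]$ to $[1,2]$.

The next result shows that the loss is caused by the slope prior.

**Proposition 3.** *Under Assumptions 1 and 2, but with independent half-Cauchy slopes, there is $C<\infty$ such that $\Pi_k\{d_H(\lambda,\lambda_0)>Ck^{-1/2}\log k\}\to0$ almost surely.*

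The proofs are in Section S.3.

## 4 Concluding Remarks

With uniform cuts and Gamma slopes, a step intensity makes the S-PPT posterior select deep trees with very large leaf rates. Under (G), these trees improve the rate $k^{-1/4}$ by exactly the factor $(\log k)^{-1/8}$. The leaf rates should not be read as local values of the intensity in this setting. Half-Cauchy slopes remove the polynomial loss, and they affect neither the closed-form integrals nor the conjugate leaf updates of the model.

Three questions remain open. Under (P), the Hellinger lower bound is proved but the matching upper bound is not. Midpoint and finitely supported cut laws are not covered, because the construction uses cut fractions near $0$ and $1$. Intensities that vary between their jumps are not covered either. All results concern the exact posterior, and not the output of a sampler run for finite time.

# Supplementary Material

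Constants $c,C>0$ do not depend on $k$ and may change between lines. "Eventually" means almost surely for all large $k$. Three elementary facts are used repeatedly.

First, for nonnegative random variables $Y_k$, Markov's inequality and the Borel–Cantelli lemma give
$$
Y_k\le k^2\,\mathbb EY_k\quad\text{eventually}. \tag{S.1}
$$

Second, if $h$ is bounded and bounded away from zero, the Laplace functional of the Poisson process gives
$$
\mathbb E\,L_k(h)^s=e^{-sk\mathcal D_s(h)},\qquad s\in\mathbb R. \tag{S.2}
$$
In particular, $\mathbb EL_k(h)=1$.

Third, suppose two parameters have the same tree shape and axes, and that their leaf counts, rates and slopes are at most $B\ge1$. If their cuts, rates and slopes differ by at most $\delta$, then
$$
\|\lambda-\lambda'\|_\infty\le2B^3\delta. \tag{S.3}
$$
Indeed, each gate changes by at most $B\delta$, so replacing one gate changes the intensity by at most $B^2\delta$. There are at most $B$ gates, and replacing the rates contributes at most $\delta$.

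## S.1 Model Properties

### S.1.1 Proof of Proposition 1

Fix $x$ and consider $\sum_v\phi_v(x)^2e^{2J_v(x)}$, which equals one for the tree with no splits. Splitting a leaf with routing probabilities $p$ and $q=1-p$ multiplies its contribution by
$$
(p^2+q^2)e^{2pq}=(1-2pq)e^{2pq}\le1 .
$$
The sum is therefore at most one for every tree. Cauchy–Schwarz gives the first bound.

For the second, note that $-\log p\ge q=pq+q^2\ge pq+(pq)^2$. Summing along a path and using Cauchy–Schwarz gives $-\log\phi_v\ge J_v+J_v^2/h$. ∎

### S.1.2 Proof of Proposition 2

**Lemma 1 (Compactness).** *Let $f_n\in\mathcal M_{\tau_n}$ with $\tau_n\to\tau<\infty$. Suppose that $\limsup_n\int_{-A}^Af_n<\infty$ for every $A$. Then a subsequence converges locally uniformly to a member of $\mathcal M_\tau$.*

*Proof.* For $A\ge1$, we have $\int_{-A}^Ae^{zu}du\ge e^{(A-1)|z|}$. The representing measures thus satisfy $\sup_n\int e^{B|z|}\mu_n(dz)<\infty$ for every $B$. A subsequence converges weakly. These moment bounds give pointwise convergence and local equicontinuity of the Laplace transforms. ∎

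*Step 1. Existence and bounds.* The function $\lambda_{a,b}*\varphi$ has finite energy. By (1), a minimizing sequence satisfies the hypothesis of Lemma 1. Fatou's lemma gives a minimizer $f=\nu*\varphi$, and strict convexity makes it unique.

By (1), $\varphi(1)\nu([z,z+1])\le\int_z^{z+1}f\le C$ for all $z$. Hence $f$ and $f'$ are bounded. Finite energy and uniform continuity force $f(-\infty)=a$ and $f(\infty)=b$. Since $f$ is positive and continuous, $\inf f>0$.

*Step 2. The case $a\ne b$.* Continuity of $f$ gives $H>0$, and (1) gives $H\le K$.

A member of $\mathcal M_0$ is convex. If it had finite energy, it would approach $a$ and $b$ along sequences tending to $-\infty$ and $\infty$. It would then be bounded and hence constant, which is impossible.

By reflection, assume $a<b$. Adding a small positive multiple of $\varphi(\cdot-z)$ to $f$ cannot lower the energy. Therefore
$$
\int(\lambda_{a,b}/f-1)\,e^{zu-u^2/2}\,du\le0\qquad\text{for all }z .
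$$
Suppose that $f\le b$. The factor $\lambda_{a,b}/f-1$ is bounded, and it is nonnegative on $(0,\infty)$. It is not identically zero there, because $f$ is analytic and nonconstant. The integral then tends to $+\infty$ as $z\to\infty$, a contradiction. ∎

## S.2 Verification of the Conditions

### S.2.1 Verification of Condition C1

**Lemma 2 (Finite profiles).** *Fix $a,b,\eta>0$. For every sufficiently small $\iota>0$, there is a finite nonnegative combination $P$ of translates of $\varphi$ such that*
$$
f^\iota(u)=a\,\Phi(-\iota u-1/\iota)+b\,\Phi(\iota u-1/\iota)+P(u)
$$
*has energy at most $K(a,b)+\eta$.*

*Proof.* Write $f_{a,b}=\nu*\varphi$. Put $A_\pm(u)=\Phi(\pm\iota u-1/\iota)$ and $\chi=1-A_+-A_-\ge0$, and let
$$
\tilde f=aA_-+bA_++\chi f_{a,b}.
$$
By convexity, as $\iota\to0$,
$$
\mathcal E_{a,b}(\tilde f)\le K(a,b)+C\iota^{-1}\int_{1/\iota}^\infty\Phi(-y)\,dy=K(a,b)+o(1).
$$
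The values of $\tilde f$ lie in a fixed compact subset of $(0,\infty)$. Consequently $\|\tilde f-\lambda_{a,b}\|_2\le C$.

Next consider
$$
e(u)=\{(\chi\nu)*\varphi-\chi f_{a,b}\}(u)=\int\{\chi(z)-\chi(u)\}\varphi(u-z)\,\nu(dz).
$$
We have $|\chi'|\le\iota$ and $\int|\chi'|\le2$, and $\nu$ has bounded mass on unit intervals. Hence
$$
\|e\|_\infty\le C\iota,\qquad \|e\|_1\le\int|\chi'(y)|\int\Phi(-|y-z|)\,\nu(dz)\,dy\le C .
$$
The measure $\chi\nu$ is finite. Replace it by a finitely supported measure so that its convolution with $\varphi$ changes by at most $\iota$ in both norms. Call the new convolution $P$.

Then $f^\iota-\tilde f\to0$ in $L^\infty$ and in $L^2$. By Taylor's formula and Cauchy–Schwarz, the energy increases by at most $C\|f^\iota-\tilde f\|_2+C\|f^\iota-\tilde f\|_2^2=o(1)$. ∎

The next lemma allows zero rates, zero slopes, and cuts at an endpoint of a node's side. A small perturbation will remove these degeneracies.

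**Lemma 3 (An approximating tree).** *For each $\eta>0$ there are $c>0$ and parameters $\theta_k^\circ$ with*
$$
\gamma_j=g_jr,\qquad |T|+W=O(k^{1/2-c}),\qquad \operatorname{depth}(T)=O(\log k),
$$
*whose intensities $\lambda_k^\circ$ are uniformly bounded and satisfy*
$$
\limsup_k\mathcal D_0(\lambda_k^\circ+1/k)/w\le I_*/2+\eta .
$$

*Proof.* Fix $\rho\in(0,1)$ and $\eta'>0$. Choose $B>0$ so large that $p=\sigma(B)$ and $q=1-p$ satisfy
$$
\rho':=\rho\,\frac{-\log p}{pq}<1 .
$$
Choose $\iota$ so small that $\rho'/2+d\iota^2/(pq)<1/2$ and that Lemma 2 applies, with tolerance $\eta'$, to every facet. This includes facets with $a_F=b_F$, for which $K=0$. Denote the resulting functions by $P_F$ and $f_F^\iota$. Set
$$
M=\Big\lfloor\frac{\rho N^2}{2pq}\Big\rfloor,\qquad n=\Big\lceil\frac{\iota^2\rho N^2}{pq}\Big\rceil,\qquad n'=2\lceil N^{3/2}\rceil .
$$

*Step 1. Build a subtree at one knot.* For a knot $t$ on axis $j$, use the variables
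$$
y=\gamma_j(x_j-t),\qquad u=\sqrt\rho\,Ny=\sqrt\rho\,g_j(x_j-t)/w .
$$
Form a path, called the spine, with $M$ right turns at $t-B/\gamma_j$ followed by $M$ left turns at $t+B/\gamma_j$. Below each of the $2M$ children that leave the spine, attach a complete tree of depth $n$ whose cuts all equal the parent's cut. Call these the voting trees. At the end of the spine, attach a complete tree of depth $n'$ with all cuts at $t$.

The weight of the spine is $\psi=\{\sigma(B+y)\sigma(B-y)\}^M$. It is even and log-concave, with maximum $p^{2M}\to0$. Since $2Mpq\sim\rho N^2$, Taylor's formula gives
$$
p^{-2M}\psi\to e^{-u^2/2}\quad\text{locally uniformly in }u .
$$
By log-concavity, it follows that $p^{-2M}\psi\le Ce^{-|u|}$ for all $u$ and all large $k$.

*Step 2. Obtain Gaussian bumps.* A leaf below the spine with $n'/2+i$ right turns in the last tree has weight
$$
\psi\,e^{iy}\{2\cosh(y/2)\}^{-n'} .
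$$
For fixed $z$, take $i=\lfloor z\sqrt\rho N\rfloor$ and multiply this weight by $\varphi(z)2^{n'}p^{-2M}$. For bounded $u$ we have $iy-zu\to0$ and $n'y^2\to0$. The product therefore converges locally uniformly to $\varphi(u-z)$, and log-concavity bounds it by $Ce^{-|u|}$. The multiplier is at most $k^{\rho'/2+o(1)}$.

Thus, for each facet $F$ at this knot, a nonnegative combination $P_{F,k}$ of leaf weights converges locally uniformly to $P_F(u)$. It is bounded by $Ce^{-|u|}$, and its coefficients are at most $k^{\rho'/2+o(1)}$.

*Step 3. Obtain the background.* Within a voting tree, the number $Y$ of right turns is binomial with parameters $n$ and $p_y=\sigma(y\pm B)$. For both signs, $p_0(1-p_0)=pq$. Label a leaf $+$ if $Y-np_0>\iota^{-1}\sqrt{npq}$, and label it $-$ if $Y-np_0<-\iota^{-1}\sqrt{npq}$.

Let $V_t^\pm$ be the total weight of the leaves labelled $\pm$ in the subtree of Step 1. The Berry–Esseen theorem and $\psi\to0$ give
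$$
V_t^\pm\to\Phi(\pm\iota u-1/\iota)\quad\text{locally uniformly in }u .
$$

For $u\ge3/\iota^2$ and large $k$, monotonicity gives $n(p_y-p_0)\ge2\iota^{-1}\sqrt{npq}$. Moreover,
$$
(p_y-p_0)^2=4\sinh^2(y/2)\,p_y(1-p_y)\,pq\ge y^2p_y(1-p_y)\,pq .
$$
By Chebyshev's inequality, a voting tree then fails to return $+$ with probability at most $4/(npq\,y^2)\le4/(\iota u)^2$. Negative $u$ is symmetric. Including the weight of the spine, we obtain
$$
1-V_t^\pm\le C/(1+u^2)\qquad\text{for }\pm u\ge0. \tag{S.4}
$$

*Step 4. Assemble the tree.* On axis $j$, first split at the midpoints between consecutive knots. Let $\omega_t$ be the weight of the resulting leaf that contains $t$, and attach the subtree of Step 1 there. Call the whole tree $T_j$. It has no splits if the axis has no knots.

For a grid interval $I=(t,t')$, put
$$
\chi_I=\omega_tV_t^++\omega_{t'}V_{t'}^- .
$$
Omit a term whose endpoint is $0$ or $1$, and put $\chi_I=1$ if $I=(0,1)$.

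Let $\Delta_j(x)$ be the distance from $x_j$ to the nearest knot, divided by $w$. It is infinite if there are no knots. On $I$, the weights $\omega$ of the knots other than its endpoints are $O(e^{-cr})$. Together with (S.4) and $\sum_I\chi_I\le1$, this gives
$$
|\chi_I-\mathbf 1_I|\le C/(1+\Delta_j^2).
$$

Attach $T_2$ below every leaf of $T_1$, and continue through $T_d$. The resulting leaf weights are all products of one leaf weight from each $T_j$. Hence
$$
\lambda_k^\circ(x)=\sum_{\text{cells }Q=\prod_lI_l}\lambda_0|_Q\prod_l\chi_{I_l}(x_l)
+\sum_F(\omega_{t_F}P_{F,k})(x_{j(F)})\prod_{l\ne j(F)}\chi_{I_l(F)}(x_l)
$$
is an intensity on this tree. Here the second sum is over all facets, and $I_l(F)$ are the sides of $F$.

The tree has depth $O(\log k)$ and at most $k^{d\iota^2/(pq)+o(1)}$ leaves. Every rate is at most $k^{\rho'/2+o(1)}$. The choice of $\iota$ gives the bound on $|T|+W$. Also,
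$$
|\lambda_k^\circ-\lambda_0|\le C\sum_j(1+\Delta_j^2)^{-1}, \tag{S.5}
$$
so $\lambda_k^\circ$ is uniformly bounded.

*Step 5. Bound the divergence.* Fix a large $A$ and divide $D$ into three regions.

- Where every $\Delta_j>A$, (S.5) shows that the contribution to $\mathcal D_0(\lambda_k^\circ+1/k)$ is at most $Cw/A+C/k$.
- Where one $\Delta_j\le A$ and all others exceed $w^{-1/2}$, the point lies next to a single facet $F$. There $\lambda_k^\circ+1/k-f_F^\iota(u)\to0$ uniformly, and $f_F^\iota$ is positive and continuous.
- The remaining region has volume $O(Aw^{3/2})$, and the integrand is $O(\log k)$.

Letting $k\to\infty$ and then $A\to\infty$ gives
$$
\limsup_k\frac{\mathcal D_0(\lambda_k^\circ+1/k)}{w}\le\sum_F\frac{|F|\{K(a_F,b_F)+\eta'\}}{\sqrt\rho\,g_{j(F)}} .
$$
As $\rho\uparrow1$ and $\eta'\downarrow0$, the right side tends to $\sum_j\sqrt{b_0E_j}=I_*/2$. ∎

*Proof of C1.* Take $\theta_k^\circ$ from Lemma 3. Put $h_k=\lambda_k^\circ+1/k$ and $s=(\log k)^{-2}$. The function $z=\log(h_k/\lambda_0)$ is $O(\log k)$ uniformly, and $e^z-1-z\ge z^2/(2+|z|)$. Hence, for large $k$,
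$$
\ell_{-s}(\lambda_0,h_k)\le\ell_0(\lambda_0,h_k)+\lambda_0sz^2\le(1+C/\log k)\,\ell_0(\lambda_0,h_k).
$$
Apply (S.1) and (S.2) to $L_k(h_k)^{-s}$. Since $kw=r$, eventually
$$
\log L_k(h_k)\ge-k\mathcal D_{-s}(h_k)-2(\log k)^3\ge-r\{I_*/2+\eta+o(1)\}.
$$

Let $U_k$ be the set of parameters with the shape and axes of $\theta_k^\circ$ that satisfy the following conditions.

- Every cut fraction is within $k^{-5}$ of that of $\theta_k^\circ$. The latter is taken to be $1/2$ on a side of length zero.
- Every slope lies in $[g_jr,\,g_jr+k^{-5}]$.
- Every rate lies in $[\lambda_v^\circ+2/k,\,\lambda_v^\circ+2/k+k^{-5}]$.

By induction on depth, the cuts move by $O(k^{-5}\log k)$. Thus (S.3) gives $h_k\le\lambda\le h_k+2/k$ on $U_k$, and so $L_k(\lambda)\ge e^{-2}L_k(h_k)$.

Under either (P) or (G), the required choices at each node have probability at least $k^{-C}$, because the depth is $O(\log k)$. For $y\ge0$ and $\delta\le1$, a $\mathrm{Ga}(a,b)$ law gives $[y,y+\delta]$ mass at least $c\,\delta^{a+1}e^{-by}/(1+y)$. Therefore
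$$
-\log\pi(U_k)\le b_0r\sum_jg_j+O(k^{1/2-c}\log k)=r\{I_*/2+o(1)\}.
$$
It follows that eventually $\log Z_k\ge-r\{I_*+\eta+o(1)\}$. Let $\eta\downarrow0$ along a sequence. ∎

### S.2.2 Verification of Condition C2

Under either prior, the splitting probability is at most $1/8$ from some depth $h_0$ onward. The tree is therefore finite almost surely. There are at most $4^n$ shapes with $n$ internal nodes, and each has probability at most $8^{-(n-2^{h_0})}$.

At most $2\sqrt n$ nodes have depth below $\frac12\log_2n$. Under (G), each such shape therefore has probability at most $\alpha_0^{(n-2\sqrt n)(\log_2n)/2}$. Consequently,
$$
\pi(|T|>n)\le Ce^{-cn}\ \text{ under (P) or (G)},\qquad \pi(|T|>n)\le Ce^{-cn\log n}\ \text{ under (G)}. \tag{S.6}
$$
The second bound is that of Ročková and Saha (2019).

The Gamma moment generating function gives
$$
\pi(W>y)\le\pi(|T|>\delta y)+2^{\kappa\delta y}e^{-\kappa y/(2\xi)} .
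$$
For small $\delta$, this is at most $Ce^{-cy}$. Integrating this tail proves C2. ∎

### S.2.3 Verification of Condition C3

**Lemma 4 (Local limits are Gaussian mixtures).** *Fix an axis $j$, a point $t\in(0,1)$ and $\rho>0$. Along a sequence of values of $k$, let $\theta_k$ satisfy $\gamma_j/r\to g<\infty$ and $R(\theta_k,\rho N^2)\to0$. Let $f_k(u)$ be the average of its intensity over $\{x_j=t+wu,\ x_{-j}\in Q_k\}$, where $Q_k$ is a box. Suppose that $\limsup_k\int_{-A}^Af_k<\infty$ for every $A$. Then a subsequence of $f_k$ converges locally uniformly to a member of $\mathcal M_{g\sqrt\rho}$.*

*Proof.* All estimates below are uniform over leaves and over bounded $u$. We have $\sigma'=\sigma(1-\sigma)$, $|(\log\sigma')'|\le1$ and $\gamma_jw=O(1/N)$. Hence
$$
J_{v,j}(t+wu)=J_{v,j}(t)\{1+O(1/N)\}.
$$
Discard the leaves with $J_{v,j}(t)>\rho N^2+N^{3/2}$. For large $k$ they have $J_v>\rho N^2$ at the points under consideration, so their total contribution is $o(1)$.

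For a retained leaf, put $c_v=(\gamma_jw)^2J_{v,j}(t)$. Then
$$
0\le c_v\le\tau_k^2:=(\gamma_j/r)^2(\rho+N^{-1/2}).
$$
Only the axis-$j$ factors of $\phi_v$ depend on $u$. The logarithm of their product has second derivative $-c_v+O(1/N)$ in $u$. The contribution of this leaf to $f_k$ is therefore
$$
A_v\exp\{z_vu-c_vu^2/2+O(1/N)\}
$$
for some $A_v\ge0$ and $z_v\in\mathbb R$.

The function $\exp(z_vu-c_vu^2/2)$ belongs to $\mathcal M_{\tau_k}$. Its representing measure is the normal law with mean $z_v$ and variance $\tau_k^2-c_v$. Thus $f_k=\{1+o(1)\}\tilde f_k+o(1)$ locally uniformly, with $\tilde f_k\in\mathcal M_{\tau_k}$. Apply Lemma 1. ∎

*Proof of C3.* Consider any sequence of values of $k$ tending to infinity, parameters $\theta_k\in\Theta_k$, and numbers $s_k\to0$ in $[0,\frac12]$. Let $h_k$ be either always the intensity $\lambda$ of $\theta_k$ or always $\lambda^\flat$. Suppose that
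$$
I_k:=\mathcal D_{s_k}(h_k)/w+b_0\sum_j\gamma_j/r\quad\text{satisfies}\quad\limsup I_k\le I_* .
$$
Fix $\eta$. We show that, along a subsequence, $I_k\to I_*$ and $\theta_k$ lies in the corresponding set $G_k(\eta)$ or $G_k^\flat(\eta)$. Both parts of C3 then follow by contradiction. For the first, take $s_k=0$. For the second, take counterexamples with $s=1/3,1/4,\dots$ and increasing $k$.

*Step 1. Bound the available sharpening.* On $\Theta_k$ we have $W\le N^{-1/4}k^{1/2}=N^{-1/4}e^{N^2}$. Proposition 1 therefore gives $R(\theta_k,\rho N^2)\to0$ with $\rho=1$. The same holds with some $\rho<1$ in either of the following cases.

- If $\max_v\lambda_v<k^{1/2-\eta}$, then $(\sum_v\lambda_v^2)^{1/2}\le e^{(1-\eta)N^2}$, and $\rho=1-\eta/2$ works.
- If the depth is below $\eta^{-1}\log k$, then $R(\theta_k,\rho N^2)\le e^{N^2(1-\rho-\eta\rho^2/2)}$, and any $\rho<1$ close enough to one works.

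If either case occurs infinitely often, pass to that subsequence and use that $\rho$. Otherwise use $\rho=1$.

*Step 2. Identify the limits.* Pass to a subsequence on which $\gamma_j/r\to\bar g_j<\infty$ for every $j$. For $F\in\mathcal J$ and $j=j(F)$, let $f_{F,k}(u)$ be the average of $\lambda$ over $Q_F$ at $x_j=t_F+wu$. For an integer $A$, let $S_F(A)$ be the part of $S_F$ where $|u|\le A$. By (1),
$$
w|Q_F|\int_{-A}^Af_{F,k}=\int_{S_F(A)}h_k=O(w).
$$
By Lemma 4, we may assume that $f_{F,k}\to\bar f_F\in\mathcal M_{\bar g_j\sqrt\rho}$ locally uniformly for every $F\in\mathcal J$. The cross-sectional averages of $h_k$ have the same limit, because the slabs have width $1/m\to0$ in $u$.

For fixed $s>0$, we have $\ell_{s_k}\ge\ell_s$ for large $k$. Apply Jensen's inequality over $Q_F$, then let $k\to\infty$, $s\downarrow0$ and $A\to\infty$, in that order. This gives
$$
\liminf\mathcal D_{s_k}(h_k)/w\ge\sum_{F\in\mathcal J}|F|\,\mathcal E_{a_F,b_F}(\bar f_F).
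$$
By Proposition 2 and scaling, the minimum of $\mathcal E_{a_F,b_F}$ on $\mathcal M_\tau$ is $K(a_F,b_F)/\tau$, which is infinite for $\tau=0$. With the convention $0/0=0$, we obtain
$$
I_*\ge\limsup I_k\ge\liminf I_k\ge\sum_{F\in\mathcal J}|F|\,\mathcal E_{a_F,b_F}(\bar f_F)+b_0\sum_j\bar g_j
\ge\sum_j\Big(\frac{E_j}{\bar g_j\sqrt\rho}+b_0\bar g_j\Big)\ge\rho^{-1/4}I_* .
$$

Thus $\rho=1$, so neither case of Step 1 occurs for large $k$, and every inequality above is an equality. In particular, $I_k\to I_*$ and $\bar g_j=g_j$, so (4) holds for large $k$. Uniqueness in Proposition 2 gives $\bar f_F=f_F$. Finally,
$$
\mathcal D_{s_k}(h_k)/w\to\sum_{F\in\mathcal J}|F|\,\mathcal E_{a_F,b_F}(f_F). \tag{S.7}
$$

*Step 3. Prove Hellinger convergence.* Direct expansion gives
$$
\ell_s(a,y)=\ell_s(a,f)+\{1-(a/f)^{1-s}\}(y-f)+(a/f)^{1-s}\ell_s(f,y).
$$
Take $(s,a,y,f)=(s_k,\lambda_0,h_k,\lambda_k^*)$ and integrate over $S(A)=\bigcup_FS_F(A)$.

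After division by $w$, the first term converges to the part of the right side of (S.7) that comes from $|u|\le A$. Denote the remaining part by $e_A$, so that $e_A\to0$. The second term is $o(w)$, because within each layer its coefficient depends only on $u$ and the cross-sectional averages of $h_k$ converge to $f_F$. The integrand of the third term is at least $c(\sqrt{h_k}-\sqrt{\lambda_k^*})^2$, with $c$ independent of $A$.

Using (1) outside $S(A)$, we deduce from (S.7) that
$$
\limsup_k\frac1w\Big\{c\int_{S(A)}\big(\sqrt{h_k}-\sqrt{\lambda_k^*}\big)^2+\int_{D\setminus S(A)}\big(\sqrt{h_k}-\sqrt{\lambda_0}\big)^2\Big\}\le e_A .
$$
Also $\int_{D\setminus S(A)}(\sqrt{\lambda_k^*}-\sqrt{\lambda_0})^2\le we_A$. Letting $A\to\infty$ gives $d_H^2(h_k,\lambda_k^*)=o(w)$. ∎

## S.3 Proofs of the Main Results

### S.3.1 Two Likelihood Bounds

The first bound uses only the numbers of points in the slabs. It needs no restriction on the size of the tree.

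**Lemma 5 (Slab counts).** *Let $\mathcal T_k$ and $A_k\subset\{T\in\mathcal T_k\}$ be deterministic measurable sets, and put $\varepsilon=k^{-1/8}$. Eventually,*
$$
Z_k(A_k)\le\pi(T\in\mathcal T_k)\exp\Big\{-(1-\varepsilon)\,r\inf_{A_k}I^\flat_{k,0}+o(r)\Big\}.
$$

*Proof.* We may assume that $\pi(A_k)>0$. The likelihood ratio of the slab counts is $L_k(\lambda^\flat)$, so this is the conditional expectation of $L_k(\lambda)$ given those counts. The ratio of $Z_k(A_k)$ to $\int_{A_k}L_k(\lambda^\flat)\,d\pi$ therefore has mean one. By (S.1), it is eventually at most $k^2$.

There are $O(m^2)$ slabs $B$, whose counts $n_B$ have means $\mu_B\asymp r/m$. The Poisson Chernoff bound shows that eventually $|n_B-\mu_B|\le\varepsilon\mu_B$ for all of them. Let $y_B$ be the value of $\lambda^\flat/\lambda_0$ on $B$. Since $|\log y|\le1+\ell_0(1,y)$, we have, for all parameters simultaneously,
$$
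\log L_k(\lambda^\flat)=\sum_B\{-\mu_B\ell_0(1,y_B)+(n_B-\mu_B)\log y_B\}\le-(1-\varepsilon)k\mathcal D_0(\lambda^\flat)+O(\varepsilon mr).
$$
The last term is $o(r)$, and $k\mathcal D_0(\lambda^\flat)=rI_{k,0}^\flat-b_0\sum_j\gamma_j$. The slopes are independent of $T$ and satisfy $\int e^{(1-\varepsilon)b_0\sum_j\gamma_j}d\pi=\varepsilon^{-a_0d}$. Integration over $A_k$ proves the bound. ∎

**Lemma 6 (Small trees).** *Fix $s\in(0,\frac12]$ and $b\ge1$. There is $C<\infty$ with the following property. For any sequence $1\le n_k\le k$, eventually*
$$
\log L_k(\lambda)\le-k\mathcal D_s(\lambda)+Cn_k\log k
$$
*for all parameters with $|T|\le n_k$ whose rates and slopes are at most $k^b$.*

*Proof.* Put $\delta=k^{-1/s}$. By (S.3), these parameters can be divided into at most $e^{Cn_k\log k}$ classes, each with intensities of uniform diameter at most $\delta$. For each class, add $\delta$ to one of its intensities to obtain a function $h$. Then $\lambda\le h\le\lambda+2\delta$ throughout the class. Since $(y+2\delta)^s\le y^s+(2\delta)^s$,
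$$
L_k(\lambda)\le e^{2k\delta}L_k(h),\qquad k\mathcal D_s(h)\ge k\mathcal D_s(\lambda)-C .
$$
By (S.2), the mean of $\sum_hL_k(h)^se^{sk\mathcal D_s(h)}$ is the number of classes. Apply (S.1) to this sum and take logarithms. ∎

### S.3.2 Proof of Theorem 1

By C2 and (S.1), eventually
$$
\int_{\Theta_k^c}(1+W)L_k(\lambda)\,d\pi\le k^2e^{-crN^{1/4}}. \tag{S.8}
$$
Lemma 5 and the first part of C3 give $Z_k(\Theta_k)\le e^{-r\{I_*-o(1)\}}$ eventually. Together with C1, this proves part 3.

Next apply Lemma 5 to $\Theta_k\setminus G_k^\flat(\eta)$. On this set $I^\flat_{k,0}\ge I^\flat_{k,s}\ge I_*+s$ by C3. Using C1 and (S.8), we find $c>0$ such that eventually
$$
\Pi_k\{G_k^\flat(\eta)^c\}\le e^{-cr}. \tag{S.9}
$$
This proves part 2. Since $\eta$ is arbitrary, (2) and (3) give the assertion about draws in part 1.

For the posterior mean, note that $\lambda\mapsto\lambda^\flat$ is affine and $h\mapsto d_H^2(h,\lambda_k^*)$ is convex. Also $d_H^2(\lambda^\flat,\lambda_k^*)\le W+C$. By (S.8), (S.9) and C1, eventually
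$$
d_H^2(\widehat\lambda_k^{\,\flat},\lambda_k^*)\le\int d_H^2(\lambda^\flat,\lambda_k^*)\,d\Pi_k\le\eta w+(k^{1/2}+C)e^{-cr}+o(w). \tag{S.10}
$$
Letting $\eta\downarrow0$ along a sequence shows that the left side is $o(w)$. Equations (2) and (3) complete the proof. ∎

### S.3.3 Proof of Theorem 2

Fix $\eta$ and take $s$ from C3. Let $n_k=\delta r/\log k$, where $\delta>0$ is so small that the constant in Lemma 6, with $b=1$, satisfies $C\delta\le s/2$.

*Step 1. Exclude large trees and slopes.* Under (G), (S.6) gives $\pi(|T|>n_k)\le e^{-c\delta r}$ for large $k$. By Lemma 5 and the first part of C3, eventually
$$
Z_k(\Theta_k\cap\{|T|>n_k\})\le e^{-r\{I_*+c\delta-o(1)\}} .
$$
By (S.1) and the Gamma tail, eventually $Z_k\{\max_j\gamma_j>k\}\le e^{-ck}$.

*Step 2. Bound the remaining parameters.* Let $A_k$ be the part of $\Theta_k\setminus G_k(\eta)$ on which $|T|\le n_k$ and $\max_j\gamma_j\le k$. By Lemma 6 and C3, eventually
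$$
\log L_k(\lambda)\le-r(I_*+s/2)+b_0\sum_j\gamma_j\qquad\text{on }A_k .
$$
The prior integral of $e^{b_0\sum_j\gamma_j}$ over $\{\max_j\gamma_j\le k\}$ is $O(k^{a_0d})$. Hence $Z_k(A_k)\le e^{-r\{I_*+s/2-o(1)\}}$.

*Step 3. Conclude.* Steps 1 and 2, (S.8) and C1 give $\Pi_k\{G_k(\eta)^c\}\le e^{-cr}$ eventually. Repeating (S.10) with $\lambda$ in place of $\lambda^\flat$ gives $d_H^2(\widehat\lambda_k,\lambda_k^*)=o(w)$. The remaining assertions follow from (2) and the triangle inequality. ∎

### S.3.4 Proof of Proposition 3

Take a tree whose cells are those of the grid. Give its leaves the values of $\lambda_0$, and set all slopes equal to $k/2$. Its intensity $\lambda^\circ$ lies between $\min\lambda_0$ and $\max\lambda_0$, and $\|\lambda^\circ-\lambda_0\|_1=O(1/k)$. For $h=\lambda^\circ+1/k$,
$$
\mathcal D_{-1}(h)=\int_D(h-\lambda_0)^2/h=O(1/k).
$$
By (S.1) and (S.2), eventually $L_k(h)\ge k^{-3}$.

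Form a neighborhood of this parameter as in the proof of C1. On it, $L_k(\lambda)\ge e^{-2}L_k(h)$. With half-Cauchy slopes, its prior mass is at least $k^{-C}$. Thus eventually $Z_k\ge k^{-C_1}$ for some $C_1$.

Consider the parameters with $|T|>C_2\log k$, or with some rate or slope above $k^{C_2}$. For large $C_2$, (S.6) and the prior tails bound their prior mass by $k^{-C_1-3}$. By (S.1), their posterior mass tends to zero almost surely.

On the remaining parameters, Lemma 6 with $s=\frac12$ gives
$$
\log L_k(\lambda)\le-k\,d_H^2(\lambda,\lambda_0)+C_3(\log k)^2 .
$$
The result follows for any $C$ with $C^2>C_3$. ∎
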